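\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{An Elementary Proof of Spectral Identifiability for Linear Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang's \textit{Spectral Identifiability Principle (SIP)} bounds the subspace error and the risk of a linear probe by the ratio of the Fisher estimation error to the eigengap.
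Its original argument combines the Davis--Kahan theorem, a coordinate perturbation lemma, and the matrix Bernstein inequality.
We give a proof that uses none of them.
One scalar identity controls the subspace, a rescaling of the probe controls the risk, and one chord of a convex function controls the estimation error.
The risk constant improves, and the concentration bound is free of the dimension.
The same identity repairs an error in the original argument: the subspace bound with constant one fails for some samples, but it holds with probability tending to one, and the principle follows with constants depending on the feature distribution.
\end{abstract}

\section{Introduction}

A linear probe built on estimated principal directions inherits their sampling error.
Huang \cite[Theorem~4.1]{huang} quantifies this effect through two numbers, the error $\Delta$ of the empirical second-moment matrix and the population eigengap $\gamma$.
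The subspace moves by at most $\Delta/\gamma$, the predictions change with probability $O((\Delta/\gamma)^\kappa)$ under a margin condition of exponent $\kappa$, and $\Delta$ is of order $n^{-1/2}$.
We ask: \emph{how much machinery do these conclusions need?}

\paragraph{From matrix theorems to scalar inequalities.}
Only the largest principal angle appears in the theorem, so it suffices to evaluate the error matrix on the two vectors that attain it.
Only the sign of the probe matters, so its weight vector may be rescaled.
Finally, the features enter through rank-one matrices, whose operator and Frobenius norms agree, so concentration can be proved as for ordinary vectors.

\paragraph{Reading the statement.}
The formal version of the principle \cite[Theorem~A.1]{huang} assumes bounded features and an empirical basis aligned with the population one. So do we.
That version also asserts the subspace bound $\Delta/\gamma$ for \emph{every} sample.
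This assertion is false (Example~\ref{ex:swap}), and the sharp replacement is $2\Delta/\gamma$.
The main theorem asserts $\Delta/\gamma$ only with probability $1-d^{-c}$, where $c$ depends on the distribution.
We prove that statement, including the constant one, and show that $c$ cannot be chosen independently of the dimension $d$.

\paragraph{Contributions.}
\begin{itemize}
\item[(i)] \textbf{Proof.} We derive the subspace, risk and concentration bounds in a few lines each, from basic linear algebra, convexity and Markov's inequality.
\item[(ii)] \textbf{Constants.} The factor $1+\sqrt2$ in the original risk bound becomes $2$. A single dimension-free estimate covers all sample sizes.
\item[(iii)] \textbf{Repair.} We justify the constant one in the subspace bound. This step also uses the ordinary central limit theorem.
\end{itemize}

\section{Related Work}

\paragraph{Background.}
Linear probes were popularized by Alain and Bengio \cite{alain}.
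The theorem proved here, and its division into geometry, margin and concentration, are due to Huang \cite{huang}.
We know of no later proof of it.

\paragraph{Spectral perturbation.}
The $\sin\Theta$ theorem of Davis and Kahan \cite{dk} has constant one, but its denominator separates population eigenvalues from \emph{sample} eigenvalues; see \cite[Section~2.3]{ccfm} for a modern proof.
Passing to the population gap costs a factor $2$.
Yu, Wang and Samworth \cite{yws} prove a Frobenius-norm bound with this factor and show that it is sharp.
For a single eigenvector there is also a short variational proof \cite{rh}.
Our Step~1 proves the known operator-norm inequality by testing on an extremal singular pair, a classical device used, for example, by Motovilov \cite{motovilov} for the $\tan\Theta$ theorem.

\paragraph{Concentration and margins.}
The matrix Bernstein inequality cited in \cite{huang} is derived by Tropp \cite{tropp} from Lieb's concavity theorem.
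Treating the sample second moment as a Hilbert-space average instead is standard in kernel PCA, where Zwald and Blanchard \cite{zb} combine it with an eigenspace perturbation bound.
The tail bound in our Step~3 is a case of Pinelis \cite[Theorem~3.5]{pinelis}.
We take the potential $\cosh\|\cdot\|$ from that paper and the chord argument from Hoeffding \cite{hoeffding}.
Confining disagreements to a band around the decision boundary is the usual margin argument \cite{at,bbz}.

\paragraph{Position of this work.}
The shortest route we can assemble from this literature uses Davis--Kahan with Weyl's inequality, a bound on the distance between aligned bases, and a Hilbert-space concentration theorem.
It yields the subspace constant $2$.
Our Steps~1--3 reach that point with all proofs included, and the risk bound needs no distance between bases.
We claim economy for these steps, not new techniques.
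Step~4 obtains the constant one.
Gaussian limits in PCA are classical \cite{anderson}, but we have not seen this consequence elsewhere.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Fisher operator and subspace.}
Let $h=h(X)\in\R^d$ be the representation of an input $X$ with a binary label, and fix $1\le k<d$.
The \emph{Fisher operator} of \cite{huang} is $\Gamma=\E[hh^\top]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$.
Write $\gamma=\gap(\Gamma)=\lambda_k-\lambda_{k+1}$.
The columns of $U\in\R^{d\times k}$ form an orthonormal basis of the top-$k$ eigenspace, and $P=UU^\top$.

\paragraph{Empirical estimate.}
Given independent copies $h_1,\dots,h_n$ of $h$, put
\[
\widehat\Gamma=\frac1n\sum_{i=1}^n h_ih_i^\top,\qquad D=\widehat\Gamma-\Gamma,\qquad \Delta=\|D\|_{\op}.
\]
Define $\widehat\lambda_j$, $\widehat U$ and $\widehat P$ from $\widehat\Gamma$ in the same way, breaking ties by any measurable rule.
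The sine of the largest principal angle is
\[
s=\sin\Theta(\widehat U,U)=\|(I-P)\widehat P\|_{\op}\in[0,1].
\]

\paragraph{Classifier and alignment.}
For a unit vector $a\in\R^k$, let $w=Ua$ and $\widehat w=\widehat Ua$.
The reference probe is $f_\star(X)=\sign(w^\top h)$ and the plug-in probe is $\widehat f(X)=\sign(\widehat w^\top h)$.
In \cite{huang}, $a$ minimizes the population risk; we do not need this.
Replacing $\widehat U$ by $-\widehat U$ reverses $\widehat f$, so a risk bound requires aligned bases.
We use the usual Procrustes convention:
\[
U^\top\widehat U\ \text{is symmetric and positive semidefinite.}
\]
Any basis $\widehat U_0$ can be aligned: take a polar decomposition $U^\top\widehat U_0=SQ$, with $S\succeq0$ and $Q$ orthogonal, and set $\widehat U=\widehat U_0Q^\top$.

\paragraph{Notation.}
We write $\err=\Pr\{\widehat f(X)\ne f_\star(X)\}$, where $X$ is a fresh input and the sample is held fixed.
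The Frobenius norm is $\|\cdot\|_F$, its inner product is $\langle\cdot,\cdot\rangle$, and $\ran$ denotes the column space.

\section{Spectral Identifiability Principle}

\subsection{Condensed Assumptions}
\begin{itemize}
\item \textbf{(S) Spectral gap.} $\gamma>0$.
\item \textbf{(V) Variance control.} $\|h\|\le B$ almost surely.
\item \textbf{(M) Margin.} There are $C_0,\kappa>0$ with $\Pr(|w^\top h|\le t)\le C_0t^\kappa$ for all $t>0$.
\end{itemize}
The regularity assumption (R) of \cite{huang} follows from (V).
In the formal version there, $h$ is a clipped score, which is a special case of our setting.
The informal version also mentions sub-Gaussian tails, although its risk bound refers to $B$.
Appendix~\ref{app:subg} treats that alternative.

\subsection{Theorem (Spectral Identifiability Principle)}

\begin{theorem}[Huang's sufficient condition for probe stability]\label{thm:sip}
Assume (S), (V) and (M), and let $C=2^\kappa C_0$.
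There are $c,K>0$, depending only on the law of $h$, such that for every $n\ge1$ the following hold together with probability at least $1-d^{-c}$.
\begin{enumerate}
\item \textbf{Subspace concentration.} $\sin\Theta(\widehat U,U)\le\Delta/\gamma$.
\item \textbf{Risk bound.} $\err\le CB^\kappa\min\{1,(\Delta/\gamma)^\kappa\}$.
\item \textbf{Sample complexity.} $\Delta\le KB^2\sqrt{\log d/n}$, and hence
\[
\err\le C\Big(\frac{KB^3}{\gamma}\Big)^{\kappa}\Big(\frac{\log d}{n}\Big)^{\kappa/2}.
\]
In particular, the stability condition $\Delta<\gamma$ holds once $n>K^2B^4\gamma^{-2}\log d$.
\end{enumerate}
Moreover, every prescribed $c>0$ is admissible, with $K=2\sqrt{c+2}$, once $n$ exceeds a threshold depending on $c$ and the law.
It is admissible for all $n$ if item~1 is relaxed to $2\Delta/\gamma$.
\end{theorem}

A bounded law is determined by its moments, so dependence on the law is dependence on the full family of moments.
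Example~\ref{ex:swap} rules out the stronger reading in which $c$ depends only on dimension-free moment bounds, the gap and the margin.

\paragraph{Proof sketch.}\mbox{}\\
Step 1 (geometry): a top singular pair $x,y$ of $(I-P)\widehat P$ satisfies $y^\top Dx=s\,(x^\top\widehat\Gamma x-y^\top\Gamma y)$.\\
Step 2 (margin): a nonnegative multiple of $\widehat w$ lies within distance $s$ of $w$.\\
Step 3 (concentration): since $t\mapsto\cosh\sqrt t$ is convex, a centered increment of length at most $b$ multiplies $\E\cosh\|\cdot\|_F$ by at most $\cosh b$.\\
Step 4 (constant one): by Step~1, a failure of item~1 makes $\sqrt n\,U^\top D\widehat U$ nearly singular, whereas its Gaussian limit is invertible outside one trivial case.\\
Appendix~\ref{app:proof} gives the complete proof.

\section{Interpreting the Spectral Identifiability Principle}

\paragraph{Finite-sample behavior.}
Step~1 gives $s\gamma\le(1+s)\Delta$ for every sample.
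Thus $s\le\Delta/(\gamma-\Delta)$ whenever $\Delta<\gamma$, and $s<1$ whenever $\Delta<\gamma/2$.
Step~4 shows that, for a fixed law, violations of $s\le\Delta/\gamma$ become rare as $n$ grows.
This is consistent with the simulations in \cite{huang}, which report none.

\paragraph{Limitations.}
Violations do occur.
The next example realizes an eigenvalue swap, like the one in \cite{yws}, by an i.i.d.\ sample.

\begin{example}\label{ex:swap}
Let $h$ be uniform on the four points $(\pm2,\pm1)$ with probability $5/6$, and uniform on $(\pm1,\pm2)$ otherwise.
Let $k=1$, and let the label be the sign of the first coordinate.
Then $\Gamma=\operatorname{diag}(7/2,3/2)$, $\gamma=2$, $B=\sqrt5$, and (M) holds with $C_0=1$.
The sample
\[
(2,1),\ (2,-1),\ (1,2),\ (1,-2),\ (1,2),\ (1,-2)
\]
has some probability $q>0$ and gives $\widehat\Gamma=\operatorname{diag}(2,3)$.
Here $\Delta/\gamma=3/4$, but $s=1$.
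Padding $h$ with zero coordinates changes none of these numbers, so item~1 at $n=6$ forces $d^{-c}\ge q$.
No single $c>0$ satisfies this for all $d$.

More generally, a sign-balanced sample with a fraction $r<1/2$ of points of the first kind gives $\widehat\Gamma=\operatorname{diag}(1+3r,4-3r)$ and $s=1$.
As $r\uparrow1/2$ we have $\Delta/\gamma\to1/2$, so no deterministic constant below $2$ is possible.
\end{example}

\section{Discussion and Future Directions}

\paragraph{What has been removed.}
Table~\ref{tab:compare} compares the two arguments.
Step~4 is needed only for the constant one; the risk bound and the sample complexity follow from Steps~1--3.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Task & In \cite{huang} & Here\\
\midrule
Subspace & Davis--Kahan theorem & identity \eqref{eq:key}\\
Risk & coordinate perturbation lemma & rescaling $\widehat w$\\
Concentration & matrix Bernstein, via Lieb's theorem & chord bound \eqref{eq:chord}\\
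Sample complexity & two sample-size thresholds & one formula for all $n$\\
Constant one & not established & \eqref{eq:key} and the central limit theorem\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two arguments.}
\label{tab:compare}
\end{table}

\paragraph{Finer estimates.}
The original argument passes through a bound on $\Delta$ involving a matrix variance $v$, which can be smaller than $B^4$.
Theorem~\ref{thm:sip} does not need it, but Appendix~\ref{app:var} recovers it by elementary calculus.
Our Step~4 is qualitative, and we leave open the rate at which the probability of a violation tends to zero.

\section{Conclusion}

The quantitative content of the Spectral Identifiability Principle follows from one singular pair, one rescaling and one chord.
The subspace bound holds with constant two for every sample, and with constant one in the probabilistic sense of Huang's main theorem.

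\begin{thebibliography}{99}\small
\bibitem{huang} W.~H.-C. Huang. Spectral identifiability for interpretable probe geometry. arXiv:2511.16288, 2025.
\bibitem{alain} G.~Alain and Y.~Bengio. Understanding intermediate layers using linear classifier probes. arXiv:1610.01644, 2016.
\bibitem{dk} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7:1--46, 1970.
\bibitem{ccfm} Y.~Chen, Y.~Chi, J.~Fan and C.~Ma. Spectral methods for data science: a statistical perspective. arXiv:2012.08496, 2020.
\bibitem{yws} Y.~Yu, T.~Wang and R.~J. Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102:315--323, 2015.
\bibitem{rh} P.~Rigollet and J.-C. H\"utter. High-dimensional statistics. arXiv:2310.19244, 2023.
\bibitem{motovilov} A.~K. Motovilov. An alternative proof of the a priori $\tan\Theta$ theorem. arXiv:1510.02316, 2015.
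\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12:389--434, 2012.
\bibitem{zb} L.~Zwald and G.~Blanchard. On the convergence of eigenspaces in kernel principal component analysis. \emph{Advances in Neural Information Processing Systems} 18:1649--1656, 2005.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22:1679--1706, 1994. arXiv:1208.2200.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{at} J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35:608--633, 2007.
\bibitem{bbz} M.-F. Balcan, A.~Broder and T.~Zhang. Margin based active learning. \emph{Conference on Learning Theory}, 2007.
\bibitem{anderson} T.~W. Anderson. Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34:122--148, 1963.
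\bibitem{aw} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48:569--579, 2002.
\bibitem{mackey} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell and J.~A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} 42:906--945, 2014.
\end{thebibliography}

\appendix
\section{Formal Statements and Proofs}
\label{app:proof}

\begin{theorem}[Explicit form]\label{thm:formal}
In the setting of Section~\ref{sec:prelim}, assume (S), (V) and (M).
\begin{itemize}
\item[(a)] For every sample, $s\gamma\le(1+s)\Delta\le2\Delta$.
\item[(b)] For every sample, $\err\le C_0(Bs)^\kappa$.
\item[(c)] For all $n\ge1$ and $\delta\in(0,1)$, we have $\Delta\le2B^2\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.
\item[(d)] The probability $p_n=\Pr(s\gamma\le\Delta)$ tends to $1$ and is positive for every $n$.
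\end{itemize}
Parts (a) and (b) hold for any symmetric estimator $\widehat\Gamma$.
\end{theorem}

\begin{proof}
\textbf{Step 1: one singular pair.}
Assume $s>0$, and let $x,y$ be unit right and left singular vectors of $(I-P)\widehat P$ for the singular value $s$.
Then
\[
x\in\ran\widehat U,\qquad y\perp\ran U,\qquad (I-P)x=sy,\qquad \widehat Py=sx.
\]
Since $\widehat\Gamma x\in\ran\widehat U$, we have $y^\top\widehat\Gamma x=s\,x^\top\widehat\Gamma x$.
Since $\Gamma y\perp\ran U$, we have $y^\top\Gamma x=s\,y^\top\Gamma y$.
Subtracting,
\begin{equation}\label{eq:key}
\Delta\ \ge\ y^\top Dx\ =\ s\,(x^\top\widehat\Gamma x-y^\top\Gamma y)\ \ge\ s\,(\widehat\lambda_k-\lambda_{k+1})\ \ge\ s\,(\gamma-\Delta).
\end{equation}
The last inequality is the min--max principle: $u^\top\widehat\Gamma u\ge\lambda_k-\Delta$ for every unit $u$ in the $k$-dimensional space $\ran U$.
This proves (a).

\medskip\noindent
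\textbf{Step 2: rescaling the probe.}
The positive semidefinite matrix $U^\top\widehat U$ has square $\widehat U^\top P\widehat U\succeq(1-s^2)I$, so
\begin{equation}\label{eq:cos}
U^\top\widehat U\succeq\sqrt{1-s^2}\,I.
\end{equation}
Thus $\rho=w^\top\widehat w\ge\sqrt{1-s^2}$, and $\|w-\rho\widehat w\|=\sqrt{1-\rho^2}\le s$.
If the probes disagree, then $(w^\top h)(\rho\widehat w^\top h)\le0$, and therefore
\begin{equation}\label{eq:band}
|w^\top h|\le|(w-\rho\widehat w)^\top h|\le s\|h\|.
\end{equation}
Now (V) and (M), with $t\downarrow Bs$, give (b).

\medskip\noindent
\textbf{Step 3: one chord.}
Let $A$ be a fixed matrix with $\|A\|_F=r$, and let $Z$ be a centered random matrix with $\|Z\|_F\le b$.
The variable $r^2+b^2+2\langle A,Z\rangle$ is at least $\|A+Z\|_F^2$.
It lies in $[(r-b)^2,(r+b)^2]$, and its mean is the midpoint of this interval.
The function $\cosh\sqrt t=\sum_j t^j/(2j)!$ is increasing and convex on $[0,\infty)$.
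Bounding it by its chord gives
\begin{equation}\label{eq:chord}
\E\cosh\|A+Z\|_F\le\tfrac12\big(\cosh(r-b)+\cosh(r+b)\big)=\cosh\|A\|_F\,\cosh b.
\end{equation}
The matrices $Z_i=h_ih_i^\top-\Gamma$ are independent and centered, and
\[
\|Z_i\|_F^2=\|h_i\|^4-2h_i^\top\Gamma h_i+\|\Gamma\|_F^2\le2B^4.
\]
For $\tau>0$, apply \eqref{eq:chord} to $\tau Z_1,\dots,\tau Z_n$ in turn.
Since $n\Delta\le\|\sum_iZ_i\|_F$ and $\cosh b\le e^{b^2/2}$, we obtain $\E\cosh(\tau n\Delta)\le e^{n\tau^2B^4}$.
Markov's inequality with $\tau=t/(2B^4)$ yields $\Pr(\Delta>t)\le2e^{-nt^2/(4B^4)}$, which is (c).

\medskip\noindent
\textbf{Step 4: the constant one.}
On the failure event $F=\{s\gamma>\Delta\}$ we have $s>0$, and \eqref{eq:key} gives
\begin{equation}\label{eq:fail}
\widehat\lambda_k<\lambda_k\qquad\text{and}\qquad y^\top Dx>(1-s)\Delta\ge0.
\end{equation}
Put $g=U^\top h$ and $\Lambda=\E[gg^\top]\succeq\lambda_kI\succ0$.

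\emph{Limit.}
The variable $\det(\Lambda-gg^\top)=(1-g^\top\Lambda^{-1}g)\det\Lambda$ has mean $(1-k)\det\Lambda$.
If it vanishes almost surely, then $k=1$ and $g^2=\lambda_1$ almost surely.
In that case $\widehat\lambda_1\ge U^\top\widehat\Gamma U=\lambda_1$, and $\Pr(F)=0$.

Otherwise $\det$ is a nonzero polynomial on the linear span of the support of $gg^\top-\Lambda$.
By the central limit theorem, $\sqrt n\,D$ converges in law to a centered Gaussian matrix $W$.
The matrix $G=U^\top WU$ has the covariance of $gg^\top-\Lambda$, so it has a density on that span.
The zeros of a nonzero polynomial form a null set, so $G$ is almost surely invertible.
Also, $\sqrt n\,\Delta$ is bounded in probability, so $s\to0$ and $\widehat U\to U$ in probability, by (a) and \eqref{eq:cos}.
Hence $\sqrt n\,U^\top D\widehat U\to G$ in law.

On $F$, since $y\perp\ran U$, \eqref{eq:fail} gives
\[
\|U^\top Dx\|^2\le\Delta^2-(y^\top Dx)^2\le2s\Delta^2.
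\]
As $x$ is a unit vector in $\ran\widehat U$, the least singular value of $\sqrt n\,U^\top D\widehat U$ is then at most $\sqrt{2s}\cdot\sqrt n\,\Delta$, a quantity that tends to $0$ in probability.
Therefore $\limsup_n\Pr(F)\le\Pr(G\text{ is singular})=0$.

\emph{Positivity.}
If $k=1$, then with positive probability $(U^\top h_i)^2\ge\E g^2=\lambda_1$ for all $i$. This gives $\widehat\lambda_1\ge\lambda_1$ and excludes $F$.
If $\lambda_{k+1}=0$, then $\ran D\subseteq\ran U$ almost surely, so the second inequality in \eqref{eq:fail} is impossible.
In the remaining case $k\ge2$, so we can choose a unit $z\in\ran U$ orthogonal to some point in the support of $h$.
With positive probability $(z^\top h_i)^2<\lambda_{k+1}$ for all $i$, and then $\Delta\ge z^\top(\Gamma-\widehat\Gamma)z\ge\gamma\ge s\gamma$.
This proves (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sip}]
By (a) and (b), $\err\le C_0(2B\min\{1,\Delta/\gamma\})^\kappa$ for every sample. This is item~2.
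By (d), $p=\inf_np_n>0$.
Take $\delta=p/2$ in (c), set $K=2\sqrt{\log(4/p)/\log d}$, and define $c>0$ by $1-d^{-c}=p/2$.
Items~1 and~3 then hold together with probability at least $p-\delta=1-d^{-c}$.

For a prescribed $c$, take $\delta=d^{-c}/2$ instead, so that $\log(2/\delta)\le(c+2)\log d$.
By (d), item~1 fails with probability at most $\delta$ for all large $n$.
By (a), its relaxed form never fails.
\end{proof}

\section{Variants of the Variance Assumption}

This appendix is not used in the proof of Theorem~\ref{thm:sip}.

\subsection{Sub-Gaussian Features}
\label{app:subg}

Replace (V) by $\E\exp(\|h\|^2/B^2)\le2$, which every sub-Gaussian vector satisfies for some $B$.
We show that item~1 and the rates of item~3 persist, the latter up to logarithms, while item~2 needs a logarithmic factor.
Steps~1 and~4 are unchanged, since they use only finite fourth moments.

\paragraph{Concentration.}
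Scale so that $B=1$, and put $Z_i'=h_ih_i^\top-h_i'h_i'^\top$ with independent copies $h_i'$.
By symmetry, $Z_i'$ is centered given $\|Z_i'\|_F$, so \eqref{eq:chord} applies conditionally.
Also $\E e^{\|Z_i'\|_F}\le4$, and $\cosh(\tau r)\le1+\tau^2e^r/2$ for $r\ge0$ and $0<\tau\le1$.
For such $\tau$, Jensen's inequality gives
\[
\E\cosh(\tau n\Delta)\le\E\cosh\Big\|\tau\sum_iZ_i'\Big\|_F\le\big(\E\cosh\|\tau Z_1'\|_F\big)^n\le e^{2n\tau^2}.
\]
Let $L=\log(2/\delta)$ and $\tau=\min\{1,\sqrt{L/n}\}$.
After undoing the scaling, Markov's inequality gives $\Delta\le3B^2\max\{\sqrt{L/n},L/n\}$ with probability at least $1-\delta$.

\paragraph{Risk.}
For $\ell>0$ we have $\Pr(\|h\|>B\sqrt\ell)\le2e^{-\ell}$, so \eqref{eq:band} gives
\[
\err\le C_0(Bs\sqrt\ell)^\kappa+2e^{-\ell}.
\]
The choice $\ell=\frac\kappa2\log(en)$ gives the rate $\tilde O(n^{-\kappa/2})$.
For $s>0$, the choice $\ell=\kappa\log(e/s)$ gives item~2 up to a logarithmic factor.

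Item~2 itself can fail for unbounded features.
Let $h=(\xi,\eta)$, where $\xi$ is uniform on $[-1,1]$ and $\eta=\pm\frac12\sqrt{\log(1/|\xi|)}$ has an independent fair sign.
Take $k=1$ and the label $\sign\xi$.
Then $h$ is sub-Gaussian, $\Gamma=\operatorname{diag}(1/3,1/4)$, and (M) holds with $C_0=\kappa=1$.
We have $\err\ge\frac12\Pr(|\xi|<s|\eta|)$.
Since $|\eta|\to\infty$ as $\xi\to0$, it follows that $\err/s\to\infty$ as $s\to0$.
Moreover $|\widehat\Gamma_{12}|=(\widehat\lambda_1-\widehat\lambda_2)s\sqrt{1-s^2}\le\widehat\lambda_1s$, and $\sqrt n\,\widehat\Gamma_{12}$ has a nondegenerate Gaussian limit.
So $\Delta/s$ is bounded in probability, and $\err/\Delta\to\infty$ in probability.

\subsection{The Matrix Variance}
\label{app:var}

Suppose $\|Z_i\|_{\op}\le R$ and $v=\|\E Z_1^2\|_{\op}>0$, and let $L=\log(2d/\delta)$.
We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:var}
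\Delta\le\sqrt{\frac{2vL}{n}}+\frac{RL}{3n}.
\end{equation}
With Theorem~\ref{thm:formal}(a,b), this implies the variance-dependent risk bounds and sample sizes in \cite[Appendix~A]{huang}.
The inequality is the known matrix Bernstein bound for i.i.d.\ summands.
The proof combines the potential of \cite{aw} with the Taylor argument of \cite[Theorem~3.2]{pinelis}; the derivative estimate is akin to the mean value trace inequality of \cite{mackey}.

Fix symmetric $A,Z$ with $\|Z\|_{\op}\le R$, and let $M=A+tZ$ have eigenvalues $m_i$.
In an eigenbasis of $M$, the matrix $\frac{d}{dt}e^M=\int_0^1e^{uM}Ze^{(1-u)M}\,du$ has entries $\ell_{ij}Z_{ij}$, where $0\le\ell_{ij}\le(e^{m_i}+e^{m_j})/2$ by convexity.
For symmetric $H$, Cauchy--Schwarz therefore gives
\[
\frac{d}{dt}\tr(He^M)\le\big(\tr(H^2e^M)\,\tr(Z^2e^M)\big)^{1/2}.
\]
Put $\varphi(t)=\tr e^M$ and $\psi(t)=\tr(Z^2e^M)$.
Taking $H=Z$ gives $\varphi''\le\psi$, and taking $H=Z^2$ gives $\psi'\le R\psi$.
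Integrating, for $0<t<3/R$,
\[
\tr e^{A+tZ}\le\tr\big(e^A(I+tZ+\beta Z^2)\big),\qquad
\beta=\frac{e^{Rt}-1-Rt}{R^2}\le\frac{t^2}{2(1-Rt/3)}.
\]
Taking expectations one summand at a time yields $\E\tr e^{\pm tnD}\le d(1+\beta v)^n\le de^{n\beta v}$.
By Markov's inequality, $n\Delta\le(L+n\beta v)/t$ with probability at least $1-\delta$.
The choice $1/t=R/3+\sqrt{nv/(2L)}$ gives \eqref{eq:var}.

\end{document}
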